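# Sparse Information Sets for Robust Project Capacity Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust capacity planning models restrict the dependence between task durations by bounding the dispersion of a few linear combinations of them. We ask how many such bounds are needed when the durations are in fact independent. Conservatism is measured by the factor by which independent deviations must be magnified to become as risky as the worst case distribution, up to a small additive error. Suppose each of $N$ tasks has its own bounded deviation, whose mean absolute value is comparable with its range. For every precedence network and every given reservation plan, with crashing and fast tracking, we show that $J$ suitably chosen constraints, $3\le J\le N$, achieve the factor $\sqrt{N/J}$ up to logarithms. The logarithms disappear when the ranges of the uncertain tasks are comparable and $J\le N/\log^5N$. For information sets defined by convex estimators, we prove a matching lower bound on networks of depth three. Without crashing and fast tracking, however, depth $\varrho$ gives the factor $O(\sqrt\varrho)$ with no joint constraint. If one information set must serve all plans, a polylogarithmic factor can require $\exp(N/\mathrm{polylog}\,N)$ convex constraints.

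*Key words:* project management, capacity reservation, distributionally robust optimization, joint dispersion, convex order

## 1. Introduction

A company that reserves outside capacity for a project pays for protection against delay. How much protection it buys depends on which combinations of delays its planning model regards as possible. If the model knows only about individual tasks, it must allow all the tasks that matter to be late together. When the sources of delay are unrelated, the resulting assessment can be very pessimistic.

Conejo et al. (2021) address this issue in a two-stage distributionally robust model. General and customized capacity is reserved first, and crashing and fast tracking are chosen once durations are known. Their information set includes *joint dispersion constraints*, each of which bounds the expectation of a convex function of one linear combination of the uncertain factors. Their algorithm accepts any finite list of piecewise linear constraints of this kind, and their experiments use one. We study how much a list of a given length can accomplish. That is, if the tasks really are independent, how closely can $J$ joint constraints make the robust model reproduce the true risk?

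The case $J=0$ is classical. Meilijson and Nádas (1979) characterize worst case tardiness for given marginals. Doan and Natarajan (2012) study bounds from the joint distributions of prescribed groups of tasks. Ahipasaoglu et al. (2019) optimize crashing decisions made in advance, with partial or no correlation information. Agrawal et al. (2012) bound the gap between independent and worst case distributions with the same marginals, for example for submodular costs. In these works, the available joint information is given.

A second line of research adds information along chosen directions. Bertsimas et al. (2019) use partial cross-moments. The work closest to our question is by Chen et al. (2019) and Ruan et al. (2023). They allow infinitely many directional constraints, in part to describe independence, and add them through a greedy improvement procedure. Affine decision rules, which Chen et al. (2007) apply to project crashing, suggest one direction for each row of the second stage program. There can be of order $N^2$ such rows. To our knowledge, no earlier work establishes a trade-off between the number of directions and the conservatism that remains.

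The limit of unrestricted information is understood. Van Handel (2025), building on work of Fernique, Talagrand and Liu, proves that a centered random vector which is 1-subgaussian in *every* direction is dominated in convex order by a constant multiple of a standard Gaussian vector. We use the same type of yardstick, magnification of an independent vector. We show that for the cost of a given project plan, a comparison of this type needs only a few directions.

The square root in our result has a simple explanation. A block of $N/J$ tasks deviates by about $N/J$ when its tasks move together, and by about $\sqrt{N/J}$ when they are independent. The difficulty is to find the blocks. With crashing, cost depends on exponentially many routes that traverse precedence arcs in both directions, and these routes may cut any proposed block into short pieces. We prove that extensive cutting is possible only where the schedule already contains large buffers.

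Suppose each task has its own bounded factor, with mean absolute deviation comparable to its range. We obtain the following results.

1. For any network and given plan, $J$ joint constraints, $3\le J\le N$, achieve magnification $\sqrt{N/J}$ up to logarithmic factors. Thus $N$ constraints give a polylogarithmic factor, however many precedence relations there are.
2. If the nonzero ranges are comparable and $J\le N/\log^5N$, the factor is $O(\sqrt{N/J})$.
3. No information set with convex estimators improves on this order, even for networks of depth three.
4. Without crashing and fast tracking, depth alone limits conservatism, with a factor $O(\sqrt\varrho)$.
5. To achieve a factor $\kappa$ for all plans simultaneously, $\exp(\Omega(N/\kappa^2))$ convex constraints can be necessary.

The first two results allow a polynomially small additive error. Their construction is finite, but we do not claim that it runs in polynomial time.

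Section 2 states the model and defines accuracy. Section 3 constructs the information set. Section 4 presents lower bounds and examines the role of depth. Section 5 discusses implications and open questions. The proofs follow the references.

## 2. Model

Section 2.1 describes the cost of a reservation plan. Section 2.2 introduces information sets and our measure of their conservatism.

### 2.1. Problem description

There are $N$ tasks, indexed by $[N]=\{1,\dots,N\}$, with acyclic precedence relations $m\to n$. A dummy task $0$ precedes each task that has no other predecessor. The *depth* $\varrho$ is the largest number of nondummy tasks in a chain. Task $n$ has duration $b_n+\sigma_n\delta_n$, where $\delta_n$ is its uncertain factor and $\sigma_n\ge0$ is its scale. At least one scale is positive. A tilde marks a random quantity.

A *plan* $(x,y)$ consists of binary reservations of general and customized capacity. Following Conejo et al. (2021), its cost is

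$$
\begin{aligned}
h(\delta)=u_x^Tx+u_y^Ty+\min\ \ &\sum_{m\to n}g^F_{mn}w^F_{mn}+\sum_nG_n(w_n)+\Psi(T)\\
\text{s.t.}\ \ &c_n-c_m+w^F_{mn}+w_n\ge b_n+\sigma_n\delta_n,\quad m\to n,\\
&c_0=0,\quad 0\le c_n\le T,\\
&0\le w_n\le e_n(y),\quad 0\le w^F_{mn}\le\gamma_{mn},\\
&\textstyle\sum_n\theta_nw_n\le a^Tx .
\end{aligned}\tag{1}
$$

Here $c_n$ is a completion time, $w_n$ is an amount of crashing, $w^F_{mn}$ is an amount of fast tracking, and $T$ is the makespan. The limit $e_n(y)$ is $e_ny_n$ if task $n$ needs customized capacity, and $e_n$ otherwise. The last constraint limits the use of general capacity. All parameters are nonnegative. The functions $G_n$ and $\Psi$ are nondecreasing, convex and piecewise linear.

We assume that $\Psi$ is finite on $[0,\infty)$, with largest slope $d$. Then $h$ is finite and convex on $\mathbb R^N$. Holding $w$ and $w^F$ fixed and recomputing the earliest schedule shows that

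$$
|h(\delta)-h(\delta')|\le W\|\delta-\delta'\|_\infty,\qquad W=d\sum_n\sigma_n. \tag{2}
$$

To measure how much the scales differ, let $D$ be the smaller of $2+\log_2N$ and the number of intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$, that contain some $\sigma_n$. Thus $D=O(1)$ if the nonzero scales are within a constant factor of each other.

### 2.2. Information and risk

Under the *reference distribution* $\mathbb P_0$, the factors are independent and have mean zero. Factor $n$ has finite support $\Delta_n\subseteq[-1,1]$ and satisfies $\mathbb E_0|\tilde\delta_n|\ge\nu>0$. The planner does not assume independence, and uses an information set

$$
\mathcal P=\left\{\mathbb P:\ \begin{array}{ll}
\mathbb P(\tilde\delta_n\in\Delta_n)=1,\quad \mathbb E_{\mathbb P}[\tilde\delta_n]=0,& n\in[N]\\
\mathbb E_{\mathbb P}[\chi_{ni}(\tilde\delta_n)]\le\omega_{ni},& n\in[N],\ i\in[J_n]\\
\mathbb E_{\mathbb P}[\chi_j(\xi_j^T\tilde\delta)]\le\omega_j,& j\in[J]
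\end{array}\right\}. \tag{3}
$$

The last line contains the joint constraints, whose functions $\chi_j$ are convex. We call $\mathcal P$ *valid* if it contains $\mathbb P_0$. It has *convex estimators* if the individual functions $\chi_{ni}$ are also convex. The information set in the experiments of Conejo et al. (2021) has convex estimators and $J=1$.

**Definition 1.** *A valid information set is $(\kappa,\varepsilon)$-accurate for a plan if, for every nondecreasing convex function $\varphi$ with Lipschitz constant at most 1,*

$$
\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[\varphi(h(\tilde\delta))\big]\le\mathbb E_0\big[\varphi(h(\kappa\tilde\delta))\big]+\varepsilon W. \tag{4}
$$

By validity, the left side is at least $\mathbb E_0[\varphi(h(\tilde\delta))]$. Hence, up to $\varepsilon W$, the robust assessment lies between the true risk and the risk with deviations magnified by $\kappa$. Mean durations, capacities and prices are unchanged. The right side is nondecreasing in $\kappa\ge0$, since it is convex in $\kappa$ and is minimized at zero by Jensen's inequality.

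Definition 1 also controls the underperformance riskiness index used by Conejo et al. (2021). Let $u(v)=\max_m\{p_mv-k_m\}$ be a piecewise linear function with $p_m,k_m\ge0$, $u(0)=0$ and $u'(0)=1$. For a target $\tau$, define

$$
\alpha^*(\tau)=\min_{x,y}\ \inf\Big\{\alpha>0:\ \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[u\big((h(\tilde\delta)-\tau)/\alpha\big)\big]\le0\Big\},
$$

where $\inf\emptyset=\infty$. Let $\alpha_0(\tau,\kappa)$ be the same quantity with $\mathcal P$ replaced by $\{\mathbb P_0\}$ and $h(\tilde\delta)$ by $h(\kappa\tilde\delta)$.

## 3. Construction Procedure

Fix a plan and a factor $\kappa>0$. We average the optimal schedules of the magnified independent model to obtain a baseline schedule with buffers. We then find a few linear combinations of the factors such that, whenever these are moderate, the buffers absorb all deviations.

The first step is to express (1) on a graph. A *tension* is a vector of potential differences across the arcs of a directed graph, and $\mathcal T$ denotes the space of tensions.

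**Lemma 1.** *There is a directed graph, with a distinct arc $n$ for each task $n$, such that*

$$
h(\delta)=h^o+\min\{g^Tq:\ q\in Z\delta+\mathcal T,\ \ \underline q\le q\le\overline q,\ \ \vartheta^Tq\le a^Tx\}. \tag{5}
$$

*Here $Z\delta$ equals $\sigma_n\delta_n$ on arc $n$ and zero on all other arcs. The remaining data do not depend on $\delta$, and some bounds may be infinite.*

Let $\tilde q$ be an optimal solution of (5) at $\kappa\tilde\delta$. Define the baseline, the adjustment and the *buffers* by

$$
q^0=\mathbb E_0[\tilde q],\qquad \tilde r=\tilde q-q^0,\qquad \beta_e=\tfrac12\mathbb E_0|\tilde r_e|. \tag{6}
$$

We write $\beta(H)=\sum_{e\in H}\beta_e$, and set $\sigma_e=0$ on arcs that are not task arcs.

A *cycle* $C$ is a simple cycle that may traverse arcs in either direction. Its signed incidence vector is $f_C$. If $H$ is a union of cycles, two arcs of $H$ belong to the same *series class* when every cycle in $H$ contains both or neither.

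**Lemma 2.** *For every union of cycles $H$, summing over its series classes $Q$ gives*

$$
\sum_Q\Big(\sum_{e\in Q}\sigma_e^2\Big)^{1/2}\le\frac{34}{\kappa\nu}\,\beta(H).
$$

For a single cycle, this resembles the root-sum-square rule for sizing project buffers (Newbold 1998). In general, it says that a subgraph which splits the tasks into many classes must carry a large total buffer. We isolate this property.

**Definition 2.** *A set of arcs $A$ and arc lengths $\lambda\ge0$ form a buffered pair if $\sum_Q\sqrt{|Q\cap A|}\le\lambda(H)$ for every union of cycles $H$, where $Q$ ranges over the series classes of $H$.*

The property is inherited by subsets of $A$. The next lemma is the main combinatorial step. Vectors indexed by a subset of the arcs are extended by zero.

**Lemma 3.** *Let $(A,\lambda)$ be buffered, and let $B$ be a positive integer. Then $A$ can be partitioned into a null set $A_0$, a remainder $R$ with $|R|\le|A|/16$, and blocks $S$, each with $|S|\ge B$ and a sign vector $s\in\{-1,1\}^S$, so that the following holds.*

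*Let $\Pi$ be the orthogonal projection that sets the coordinates in $A_0$ to zero, replaces $X_S$ by $s(s^TX_S)/|S|$ on each block, and preserves all other coordinates. For every cycle $C$ and vector $X$,*

$$
|f_C^T(X-\Pi X)|\le1600\sqrt B\,\lambda(C)\max_{e\in A}|X_e|.
$$

Averaging reduces the size of a typical deviation, which makes larger blocks affordable at the next step. The following algorithm repeats this process.

**Algorithm Aggregate**

---

The input is a buffered pair $(A,\lambda)$ and $B=4^p$, where $p\ge0$ is an integer. Initially, $M$ is the identity matrix. To *aggregate a set at level $k$*, apply Lemma 3 to it with block size $4^k$, and record the direction $M^Ts/\sqrt{|S|}$ for each block. Then replace $M$ by $\Pi M$, retire the null arcs, and give the arcs in blocks level $k$. Retired arcs have no level.

1. Set $R_0=A$. For $i=0,\dots,p-1$, aggregate $R_i$ at level $p-i$, and call the remainder $R_{i+1}$.
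2. Give every arc in $R_p$ level $0$, and record its unit coordinate vector.
3. For $k=0,1,2,\dots$, while some arcs have level $k$, aggregate the set of those arcs at level $k+1$.
4. When all arcs are retired, output the recorded directions.

---

**Proposition 1.** *Let $n=|A|\ge1$. Algorithm Aggregate terminates with at most $2n/B$ directions, each of Euclidean norm at most 1. If $X\in[-1,1]^A$ satisfies $|\xi^TX|\le t$ for all these directions, then every cycle satisfies*

$$
|f_C^TX|\le3200\big(\sqrt B+t(1+\log_2n)^2\big)\lambda(C).
$$

The general capacity constraint and the total cost do not have network form. Each needs just one more direction. Below, absolute values and inequalities for vectors are componentwise.

**Lemma 4.** *Let $\mathcal T$ be any subspace and $Z$ any linear map. Suppose $\tilde r\in\kappa Z\tilde\delta+\mathcal T$, $\mathbb E_0|\tilde r|\le2\beta$ and $\mathbb E_0|\vartheta^T\tilde r|\le2\beta_\vartheta$. Then there is a vector $\mu$, with $\|\mu\|_2\le6/(\kappa\nu)$, having the following property. Whenever $r\in ZX+\mathcal T$ and $|r|\le\rho\beta$ with $\rho\ge0$, some $r'\in ZX+\mathcal T$ satisfies*

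$$
|r'|\le(2\rho+|\mu^TX|)\beta,\qquad \vartheta^Tr'=\beta_\vartheta\,\mu^TX .
$$

These steps lead to our main result.

**Theorem 1.** *There is an absolute constant $K$ with the following property. For every project and reference distribution of Section 2, every plan, every integer $3\le J\le N$ and every $\varepsilon\in(0,1)$, some valid information set with at most $J$ joint constraints is $(\kappa,\varepsilon)$-accurate for that plan, where*

$$
\kappa=\frac{KD}{\nu}\left(\sqrt{\frac NJ}+\log^2N\,\sqrt{\log\frac{N}{\varepsilon\nu}}\right). \tag{7}
$$

*Its individual information consists only of supports and means. Its joint constraints are*

$$
\mathbb E_{\mathbb P}\big[(|\xi_j^T\tilde\delta|-t_0)^+\big]\le2e^{-t_0^2/2},\qquad \|\xi_j\|_2\le1,\qquad t_0=\sqrt{2\ln\frac{8N^{3/2}}{\varepsilon\nu}} . \tag{8}
$$

The function in (8) is convex with three linear pieces. It is therefore admissible in the column and constraint generation algorithm of Conejo et al. (2021). Moreover, accuracy at one well chosen plan controls the optimal value over all plans.

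**Corollary 1.** *Let $\kappa$ be given by (7), suppose $\alpha_0(\tau,\kappa)<\infty$, and apply Theorem 1 to a plan that attains this value. With $\eta=\varepsilon W\max_mp_m/\min_m(p_m+k_m)$,*

$$
\alpha_0(\tau+\eta,1)\le\alpha^*(\tau+\eta)\le\alpha_0(\tau,\kappa)+\eta .
$$

**Remark 1.** *Suppose the durations also depend linearly on $K_0$ common factors, with arbitrary coefficients, and all $N+K_0$ factors satisfy the assumptions on $\mathbb P_0$. Then $J$ joint constraints still suffice, with the same additive error and magnification $2\max\{\kappa,8\sqrt{K_0}/\nu\}$.*

## 4. Worst Case Study

Section 4.1 shows that the rate $\sqrt{N/J}$ is best possible. Section 4.2 examines network depth, and Section 4.3 explains why the constraints are adapted to a plan.

### 4.1. Number of constraints

Our lower bounds hide a correlated deviation from all the chosen constraints.

**Lemma 5.** *Let each reference factor be uniform on $\{-1,-\frac12,0,\frac12,1\}$, and let $\mathcal P$ be valid with convex estimators. Suppose $\|v\|_\infty\le1/10$ and $|\xi_j^Tv|\le\mathbb E_0|\xi_j^T\tilde\delta|/6$ for all $j$. Then some $\mathbb P\in\mathcal P$ satisfies $\mathbb E_{\mathbb P}[F(\tilde\delta)]\ge(F(v)+F(-v))/2$ for every convex function $F$.*

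**Theorem 2.** *Let $1\le J\le N/16$. There is an $N$-task project of depth three, with $\sigma_n\in\{0,1\}$ and $\nu=3/5$, and a plan that is optimal in every scenario, such that the following holds. No valid information set with convex estimators and at most $J$ joint constraints is $(\kappa,\varepsilon)$-accurate for this plan if*

$$
\kappa\le\tfrac1{80}\sqrt{N/J},\qquad \varepsilon<\tfrac1{20N}.
$$

*Furthermore, for some target $\tau$, every such set has $\alpha^*(\tau)=\infty$, whereas $\alpha_0(\tau,\kappa)<\infty$.*

Take $\varepsilon=N^{-2}$, and consider projects with $D$ bounded and $\nu$ at least a fixed constant in $(0,3/5]$. For large $N$, Theorems 1 and 2 show that the best factor that convex estimators can guarantee is

$$
\Theta\big(\sqrt{N/J}\big)\qquad\text{throughout }\ 3\le J\le N/\log^5N .
$$

**Remark 2.** *Exact knowledge of the marginals does not remove the lower bound if the joint constraints have a margin. In the project of Theorem 2, let the factors be uniform on $\{-1,1\}$, and allow arbitrary individual estimators. Suppose the joint constraints also hold for $(1+\zeta)\tilde\delta$ under $\mathbb P_0$, where $0<\zeta\le1$. Then accuracy fails for $\kappa\le\zeta\sqrt{N/J}/12$ and $\varepsilon<\zeta/(2N)$.*

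### 4.2. Sensitivity to depth

One might expect dependence to matter only in deep networks, where delays accumulate along chains. This is correct when the manager cannot respond to delays.

**Proposition 2.** *If a plan permits neither crashing nor fast tracking, then the information set that specifies only supports and means is $(8\sqrt\varrho/\nu,0)$-accurate for it.*

At depth three, Proposition 2 gives a constant factor, while Theorem 2 with $J=1$ requires a factor of order $\sqrt N$. The difference is caused by crashing. Shortening one task serves several chains, so optimal crashing links tasks that do not lie on a common chain.

### 4.3. Robustness across plans

**Theorem 3.** *Let $N\ge2$ and $J\ge1$. There is an $N$-task project, with $\sigma_n\in\{0,1\}$ and $\nu=3/5$, such that every valid information set with convex estimators and at most $J$ joint constraints fails to be $(\kappa,\varepsilon)$-accurate for some plan whenever*

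$$
\kappa\le\frac1{80}\sqrt{\frac N{\ln 4J}},\qquad \varepsilon<\frac1{168\sqrt{\ln4J}} .
$$

Thus, for this project, $N$ constraints give a polylogarithmic factor for any one plan, whereas the same guarantee for all plans requires $\exp(N/\mathrm{polylog}\,N)$ convex constraints.

## 5. Concluding Remarks

We have determined how the conservatism of a robust project model decreases with the number of joint dispersion constraints. For task-level factors with $\nu$ bounded below, and convex estimators, the rate is $\sqrt{N/J}$ up to logarithms. It is exact up to constants when the scales are comparable and $3\le J\le N/\log^5N$.

These results have three implications for planners. First, a guarantee for a given plan can rest on a short list of statistics, and it holds for every dependent distribution that respects those statistics, the supports and the means. Second, the list should be reconsidered when the plan changes. Third, a shallow network does not justify ignoring joint information once crashing is available.

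Several questions remain. Our absolute constant is large, and an efficient construction with small constants would be useful. We do not know whether the factor $D$ or the polylogarithmic term in (7) is necessary. Also, our lower bounds do not cover nonconvex individual estimators combined with joint constraints that have no margin.

## Proofs of Statements

### EC.1. Standard results

Throughout, $\tilde s$ and $\tilde s_i$ denote independent uniform random signs.

**(a) Khintchine's inequality** (Szarek 1976) states that $\mathbb E|\sum_iv_i\tilde s_i|\ge\|v\|_2/\sqrt2$. Let $\tilde\delta'$ be an independent copy of $\tilde\delta$ under $\mathbb P_0$. Each $\tilde\delta_n-\tilde\delta_n'$ is symmetric and has mean absolute value at least $\nu$. Applying Jensen's inequality to these absolute values, and then the triangle inequality, gives

$$
\mathbb E_0|v^T(\tilde\delta-\tilde\delta')|\ge\frac{\nu\|v\|_2}{\sqrt2},\qquad \mathbb E_0|c+v^T\tilde\delta|\ge\frac{\nu\|v\|_2}{2\sqrt2}\quad(c\in\mathbb R). \tag{EC.1}
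$$

**(b) Contraction** (Ledoux and Talagrand 1991, proof of Theorem 4.12). For a finite set $V$ of vectors, $\mathbb E\max_{v\in V}\sum_i\tilde s_i|v_i|\le\mathbb E\max_{v\in V}\sum_i\tilde s_iv_i$.

**(c) Hoeffding's (1963) inequality.** For independent centered variables in $[-1,1]$ and $\|\xi\|_2\le1$, the probability that $|\xi^T\tilde\delta|>t$ is at most $2e^{-t^2/2}$.

**(d) Convex order** (Shaked and Shanthikumar 2007, Section 3.A). Write $\tilde Y\preceq\tilde Y'$ if $\mathbb E\chi(\tilde Y)\le\mathbb E\chi(\tilde Y')$ for all convex $\chi$. This order is preserved by scalar multiplication and by independent sums. For equal means, it is equivalent to $\mathbb E|\tilde Y-c|\le\mathbb E|\tilde Y'-c|$ for all $c$. Since $\mathbb E|b\tilde s-c|=\max\{b,|c|\}$ for $b\ge0$, a centered $\tilde Y$ has the following properties.

- If $|\tilde Y|\le b$, then $\tilde Y\preceq b\tilde s$.
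- If $\tilde Y$ is symmetric and $\mathbb E|\tilde Y|\ge b$, then $b\tilde s\preceq\tilde Y$.
- If $\mathbb E|\tilde Y|=2b$, then $b\tilde s\preceq\tilde Y$, because $\mathbb E|\tilde Y-c|\ge\max\{|c|,2b-|c|\}$.

**(e) Feasible potentials.** Given $z$ and $\beta\ge0$, some $r\in z+\mathcal T$ has $|r|\le\beta$ if and only if $|f_C^Tz|\le\beta(C)$ for every cycle $C$. This is the negative cycle criterion for difference constraints (Schrijver 2003, Chapter 8).

### EC.2. Proof of Lemma 1

Use a node for each of the quantities $c_0,\dots,c_N$ and $T$, with that quantity as its potential. Add nodes with potentials

$$
s'_n=c_n+w_n,\qquad s_n=s'_n-b_n-\sigma_n\delta_n,\qquad p_{mn}=c_m-w^F_{mn}.
$$

On the task arc from $s_n$ to $s_n'$, let $q_n=s_n-s_n'+\sigma_n\delta_n$, and fix its value at $-b_n$. A precedence constraint becomes $s_n-p_{mn}\ge0$. Every other constraint, except the one for general capacity, also bounds a potential difference. Introduce an arc for each such difference.

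Join $s_n'$ to $c_n$ by a further path with one arc for each linear piece of $G_n$. The variable on that arc lies between zero and the length of the piece, and its unit cost is the slope. By convexity, the least cost of this path is $G_n(w_n)-G_n(0)$. Represent $\Psi$ by a similar path from $T$ to $c_0$. The objective and the use of general capacity are now linear in $q$. The normalization $c_0=0$ does not affect potential differences. Q.E.D.

### EC.3. Proof of Lemma 2

Since $H$ has no bridge, two distinct arcs are in the same series class exactly when they form an edge cut of $H$. Choose a representative arc in each class $Q$, and write $f_Q$ for the value on it of a circulation $f$ supported on $H$. Conservation across two-arc cuts gives signs $o_e$, independent of $f$, with $f_e=o_ef_Q$ for $e\in Q$.

The variables $\tilde Y_Q=\sum_{e\in Q}o_e(Z\tilde\delta)_e$ are independent and centered. Let $\tilde Y_Q'$ be independent copies, and set $a_Q=\mathbb E|\tilde Y_Q-\tilde Y'_Q|$. By (EC.1),

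$$
a_Q\ge\frac{\nu}{\sqrt2}\Big(\sum_{e\in Q}\sigma_e^2\Big)^{1/2}. \tag{EC.2}
$$

Call a set of arcs *removable* if deleting it does not increase the number of components of $H$. These are the independent sets of the bond matroid. Any $k$ representatives contain a removable set of size at least $k/3$. To see this, contract all other arcs. The resulting graph has no cut with one or two arcs, so every node in a component with more than one node has degree at least three. A spanning forest therefore has at most $2k/3$ arcs, and the other arcs are removable.

Apply the matroid greedy algorithm to the representatives in decreasing order of $a_Q$. It selects at least $k/3$ of the first $k$, for each $k$. By summation by parts, the selected set $I$ of classes satisfies $\sum_{Q\in I}a_Q\ge\frac13\sum_Qa_Q$.

Let $\mathcal F$ be the set of circulations on $H$ with entries in $\{-1,0,1\}$. Circulations are orthogonal to tensions, and $\tilde r\in\kappa Z\tilde\delta+\mathcal T$. Hence, for $f\in\mathcal F$,

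$$
\kappa\sum_Q\tilde Y_Qf_Q=f^T\tilde r\le\sum_{e\in H}|\tilde r_e|.
$$

Take the maximum over $f$ and then expectations. Jensen's inequality allows us to drop the classes outside $I$. Using $\mathcal F=-\mathcal F$, Jensen's inequality again, and contraction, we obtain

$$
\frac{4\beta(H)}\kappa\ge\mathbb E\max_{f\in\mathcal F}\sum_{Q\in I}(\tilde Y_Q-\tilde Y'_Q)f_Q\ge\mathbb E\max_{f\in\mathcal F}\sum_{Q\in I}\tilde s_Qa_Qf_Q\ge\mathbb E\max_{f\in\mathcal F}\sum_{Q\in I}\tilde s_Qa_Q|f_Q| .
$$

Choose a maximal forest of $H$ that avoids the representatives of $I$. For any $I'\subseteq I$, the sum modulo two of the corresponding fundamental cycles has even degrees. An Eulerian orientation of it gives $f\in\mathcal F$ with $|f_Q|=1$ on $I'$ and $f_Q=0$ on $I\setminus I'$. Taking $I'=\{Q\in I:\tilde s_Q=1\}$ shows that the last expectation is at least $\frac12\sum_{Q\in I}a_Q\ge\frac16\sum_Qa_Q$. The result follows from (EC.2) and $24\sqrt2<34$. Q.E.D.

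### EC.4. Proof of Lemma 3

Let $n=|A|$. We run two greedy procedures, and then bound the remainder.

*Forming runs.* Start with $A_0=A$. While some cycle $C$ satisfies

$$
|C\cap A_0|>320\sqrt B\,\lambda(C),
$$

select it, and remove the *group* $G=C\cap A_0$ from $A_0$. Give each $e\in G$ the sign $s_e=(f_C)_e$. Definition 2 with $H=C$ gives $\lambda(C)\ge\sqrt{|G|}$, so $|G|>2B$. List $G$ in order along $C$, and divide the list into consecutive *runs*, each with at least $2B$ and fewer than $4B$ arcs.

*Trimming runs.* For a subset $S$ of a run, let $m_S(C)$ be the fewest arcs whose deletion makes $s_e(f_C)_e$ constant on $S$. Each run has a surviving set, initially the whole run. While some cycle $C$ satisfies

$$
\sum_{\text{surviving sets }S}m_S(C)>320\sqrt B\,\lambda(C),
$$

select it, and replace each surviving set by a largest subset on which $s_e(f_C)_e$ is constant.

Both procedures terminate, since each iteration removes an arc. The blocks are the final surviving sets with at least $B$ arcs. All other arcs of $A\setminus A_0$ form $R$.

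*The error bound.* Let $X_{\max}=\max_{e\in A}|X_e|$. The null set contributes at most $|C\cap A_0|X_{\max}$ to $|f_C^T(X-\Pi X)|$. On a block $S$, the vector $X-\Pi X$ is orthogonal to $s$, and its entries have absolute value at most $2X_{\max}$. The restriction of $f_C$ to $S$ differs from a multiple of $s$ in $m_S(C)$ entries, by at most 2 in each. Thus the block contributes at most $4m_S(C)X_{\max}$. The two stopping conditions give the constant $320+4\cdot320=1600$.

*The size of $R$.* Let $H$ be the union of all cycles selected in either procedure. Each procedure removes at most $n$ arcs, so $\lambda(H)\le n/(160\sqrt B)$. Call a series class $Q$ of $H$ *large* if $|Q\cap A|\ge B$, and *small* otherwise. By Definition 2,

- the number $L$ of large classes is at most $\lambda(H)/\sqrt B\le n/(160B)$;
- the small classes together contain at most $\sqrt B\,\lambda(H)\le n/160$ arcs of $A$.

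A selected cycle contains all or none of a class. Hence the first procedure removes all the arcs of $Q\cap A$ at once or none of them, and each class meets at most one group.

Distinct classes do not alternate along a cycle of $H$. This is the standard uncrossing property of minimum cuts (Dinitz et al. 1976), which we verify here. Suppose $e_1,e_2,e_3,e_4$ occur in this order, and node sets $U$ and $U'$ have boundaries $\{e_1,e_3\}$ and $\{e_2,e_4\}$ in $H$. After complementing if necessary, both sets contain the part of the cycle between $e_1$ and $e_2$. The other three parts lie outside $U\cap U'$. The boundary of $U\cap U'$ is therefore $\{e_1,e_2\}$, so all four arcs are in one class.

Within a group, list the arcs that belong to large classes, and label them by class. A sequence on $k\ge1$ symbols with no alternating subsequence of length four changes symbol at most $2k-2$ times (Davenport and Schinzel 1965). Consequently, at most $2L$ runs meet more than one large class. These runs contain at most $8BL\le n/20$ arcs.

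Consider any other run $S$, and let $k$ of its arcs lie in small classes. If $k\ge|S|/2$, the run contributes at most $2k$ arcs to $R$. Otherwise, its other arcs lie in one class and number more than $|S|/2\ge B$. On those arcs, $s_e(f_C)_e$ is constant for every selected cycle $C$, because both factors come from circulations on $H$. Since those arcs always form a strict majority of the surviving set, they are never trimmed. The run then yields a block and contributes at most $k$ arcs to $R$. Therefore $|R|\le n/20+2n/160=n/16$. Q.E.D.

### EC.5. Proof of Proposition 1

The matrix $M$ is a product of orthogonal projections, so every recorded direction has norm at most 1. An arc reaches level $k$ only in a block of at least $4^k$ arcs. Hence at most $1+\log_4n$ levels are ever occupied. Each call in Step 3 reduces the number of arcs at the current level by a factor of at least 16. There are thus at most $(1+\log_2n)^2$ such calls, and the algorithm terminates with $MX=0$.

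Since $|R_i|\le n16^{-i}$, Steps 1 and 2 record at most $\sum_{i=0}^pn16^{-i}/4^{p-i}\le4n/(3B)$ directions. When Step 3 reaches a level $k\le p$, all arcs at that level lie in $R_{p-k}$. The blocks formed while processing one level are disjoint. Hence Step 3 records at most

$$
\sum_{k\le p}\frac{n16^{k-p}}{4^{k+1}}+\sum_{k>p}\frac n{4^{k+1}}\le\frac n{3B}+\frac n{12B}
$$

directions. The total is less than $2n/B$.

Now write $X$ as the sum of the successive changes in $MX$, and apply Lemma 3 to each. In Step 1, the coordinates in $R_i$ are still unchanged, so the total contribution is at most $1600\lambda(C)\sum_i2^{p-i}\le3200\sqrt B\,\lambda(C)$.

When an arc receives level $k$ in a block $S$ with direction $\xi$, its coordinate has absolute value $|\xi^TX|/\sqrt{|S|}\le t2^{-k}$. This value is unchanged until the arc is promoted or retired. Each call in Step 3 therefore contributes at most $1600\cdot2^{k+1}\cdot t2^{-k}\lambda(C)=3200t\lambda(C)$. Q.E.D.

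### EC.6. Proof of Lemma 4

Let $\Gamma=\max\{\vartheta^Tz:z\in\mathcal T,\ |z|\le\beta\}$, attained at $z^*$. By linear programming duality, $\vartheta=f+p$ for some $p\perp\mathcal T$ and some $f$ with $\sum_e\beta_e|f_e|=\Gamma$. Thus $\vartheta^Tr=f^Tr+p^TZX$ for every $r\in ZX+\mathcal T$.

Applied to $\tilde r$, this identity gives $\kappa\,\mathbb E_0|p^TZ\tilde\delta|\le2(\beta_\vartheta+\Gamma)$. By (EC.1), we can write $Z^Tp=(\beta_\vartheta+\Gamma)\mu$ with $\|\mu\|_2\le4\sqrt2/(\kappa\nu)$. If $\beta_\vartheta+\Gamma=0$, take $\mu=0$.

For $r$ as in the statement,

$$
|\vartheta^Tr-\beta_\vartheta\mu^TX|=|f^Tr+\Gamma\mu^TX|\le(\rho+|\mu^TX|)\Gamma .
$$

Hence $\vartheta^Tr-\beta_\vartheta\mu^TX=c\Gamma$ for some $|c|\le\rho+|\mu^TX|$. Take $r'=r-cz^*$. Q.E.D.

### EC.7. Proof of Theorem 1

Let $B$ be the smallest power of 4 with $2N/B\le J-2$. Then $1<B\le24N/J$. Set

$$
t=t_0+1,\qquad \Lambda=\sqrt B+t(1+\log_2N)^2,\qquad \kappa=2\cdot10^6D\Lambda/\nu .
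$$

This $\kappa$ is at most (7) for a suitable $K$, so it suffices to prove accuracy for it. Use the quantities in (6), and let

$$
\bar h=\mathbb E_0[h(\kappa\tilde\delta)],\qquad \beta_\vartheta=\tfrac12\mathbb E_0|\vartheta^T\tilde r|,\qquad \beta_g=\tfrac12\mathbb E_0|g^T\tilde r|=\tfrac12\mathbb E_0|h(\kappa\tilde\delta)-\bar h| .
$$

*Directions.* For each nonempty set $A^i=\{n:2^i\le\sigma_n<2^{i+1}\}$, Lemma 2 shows that $A^i$ is buffered with lengths $34\beta/(\kappa\nu2^i)$. Run Algorithm Aggregate on this pair. Multiply coordinate $n$ of each resulting direction by $\sigma_n/2^{i+1}$. Together, these runs give at most $2N/B\le J-2$ directions of norm at most 1.

Apply Lemma 4 to $\vartheta$ to obtain $\mu_1$. Next, append to each arc vector $r$ the coordinate $\vartheta^Tr$, with buffer $\beta_\vartheta$, and extend $\mathcal T$ and $Z$ accordingly. Apply Lemma 4 in this larger space to the cost vector $(g,0)$ to obtain $\mu_2$. Add the directions $\kappa\nu\mu_1/6$ and $\kappa\nu\mu_2/6$.

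Impose (8) for all these directions. Integrating Hoeffding's bound from $t_0\ge1$ proves validity. Call $X\in[-1,1]^N$ *good* if $|\xi_j^TX|\le t$ for all $j$. By Markov's inequality, every $\mathbb P\in\mathcal P$ gives the other points total probability at most $2Ne^{-t_0^2/2}$.

*A schedule for good $X$.* Fix a cycle $C$. Proposition 1, applied to the vector $(\sigma_nX_n/2^{i+1})_{n\in A^i}$, bounds the contribution of $A^i$ to $|f_C^TZX|$ by $217600\,\Lambda\beta(C)/(\kappa\nu)$.

Let $\sigma^*$ be the largest scale on $C$, which we may assume is positive. Lemma 2 gives $\sigma^*\le34\beta(C)/(\kappa\nu)$. The sets $A^i$ with $2^{i+1}\le\sigma^*/N$ contribute at most $\sigma^*$ in total, and at most $D$ other sets meet $C$. Therefore

$$
|f_C^TZX|\le\frac{217600D\Lambda+34}{\kappa\nu}\,\beta(C)\le\frac{\beta(C)}7 .
$$

By EC.1(e), some $r\in ZX+\mathcal T$ has $|r|\le\beta/7$. Also, $|\mu_1^TX|$ and $|\mu_2^TX|$ are at most $6t/(\kappa\nu)\le1/7$. The two applications of Lemma 4 increase the multiplier from $1/7$ to $3/7$ and then to 1. They yield $r''\in ZX+\mathcal T$ with

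$$
|r''|\le\beta,\qquad|\vartheta^Tr''|\le\beta_\vartheta,\qquad g^Tr''=\beta_g\,\mu_2^TX .
$$

Since $\tilde r_e$ is centered, $\beta_e=\mathbb E_0[\tilde r_e^+]\le\overline q_e-q^0_e$. Similarly, $\beta_e\le q^0_e-\underline q_e$ and $\beta_\vartheta\le a^Tx-\vartheta^Tq^0$. Moreover, $q^0\in\mathcal T$. Hence $q^0+r''$ is feasible in (5) at $X$, and

$$
h(X)\le\bar h+\beta_g\,\mu_2^TX . \tag{EC.3}
$$

*Comparing risks.* Fix $\varphi$ as in Definition 1. Let $\psi$ be the affine function with $\psi(\pm1)=\varphi(\bar h\pm\beta_g)$. Its slope lies in $[0,\beta_g]$. By convexity and the last property in EC.1(d),

$$
\varphi(\bar h)\le\psi(0)\le\mathbb E_0[\varphi(h(\kappa\tilde\delta))].
$$

For good $X$, inequality (EC.3) and $|\mu_2^TX|\le1$ give $\varphi(h(X))\le\psi(\mu_2^TX)$.

For any $X\in[-1,1]^N$, we have $h(X)\le h(0)+W\le\bar h+W$ by (2) and Jensen's inequality. Also, $h(\kappa\tilde\delta)$ lies in an interval of length $2\kappa W$, so $\beta_g\le\kappa W/2$. Thus

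$$
\varphi(h(X))\le\psi(\mu_2^TX)+W+\beta_g|\mu_2^TX|\le\psi(\mu_2^TX)+4\sqrt N\,W/\nu .
$$

Every $\mathbb P\in\mathcal P$ has mean zero, and consequently

$$
\mathbb E_{\mathbb P}[\varphi(h(\tilde\delta))]\le\psi(0)+8N^{3/2}e^{-t_0^2/2}W/\nu=\psi(0)+\varepsilon W .
$$

This proves (4). Q.E.D.

### EC.8. Proof of Corollary 1

The first inequality follows from validity. Each $p_m+k_m$ is positive, since otherwise $u\ge0$ everywhere, contrary to $u(0)=0$ and $u'(0)=1$.

Let $\alpha$ be feasible for the chosen plan in the magnified independent model. Define $\varphi(v)=\max_m\{p_m(v-\tau-\eta)-k_m(\alpha+\eta)\}$. Then

$$
\varphi(v)\le\alpha\,u((v-\tau)/\alpha)-\varepsilon W\max_mp_m .
$$

Applying (4) to $\varphi/\max_mp_m$ gives $\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\varphi(h(\tilde\delta))]\le0$. Hence $\alpha+\eta$ is feasible in the robust model with target $\tau+\eta$. Take the infimum over $\alpha$. Q.E.D.

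### EC.9. Proof of Lemma 5

Draw a random sign $\tilde s$. Round the coordinates of $\tilde sv$ to adjacent multiples of $1/2$, independently and without bias. Write the result as $\tilde X=\tilde sv+\tilde Y$. It has mean zero and the required support. Conditional on $\tilde s$, the coordinates of $\tilde Y$ are independent, centered and bounded by $1/2$ in absolute value.

Since $\mathbb E_0|\tilde\delta_n|=3/5$, EC.1(d) gives $\frac65\xi^T\tilde Y\preceq\xi^T\tilde\delta$ for every $\xi$. If $\xi$ is a joint direction or a coordinate vector, the assumptions also give $6\tilde s\,\xi^Tv\preceq\xi^T\tilde\delta$. For such $\xi$ and any convex $\chi$,

$$
\mathbb E\chi(\xi^T\tilde X)\le\tfrac16\mathbb E\chi(6\tilde s\,\xi^Tv)+\tfrac56\mathbb E\chi(\tfrac65\xi^T\tilde Y)\le\mathbb E_0\chi(\xi^T\tilde\delta).
$$

Thus the distribution of $\tilde X$ belongs to $\mathcal P$. Jensen's inequality, conditional on $\tilde s$, completes the proof. Q.E.D.

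### EC.10. Proof of Theorem 2 and Remark 2

Let $\ell=\lfloor N/(8J)\rfloor$ and $L=2\ell^2$. Then $\ell\ge2$ and $\ell\ge N/(16J)$. The project consists of $2J$ disjoint copies of the following network, together with enough isolated tasks of duration zero to make $N$ tasks.

A copy has tasks $U_1,\dots,U_\ell$, $M_1,\dots,M_{2\ell}$ and $V_1,\dots,V_\ell$, with

$$
U_i\to M_{2i-1}\to V_i,\qquad U_{i+1}\to M_{2i}\to V_i\qquad(U_{\ell+1}=U_1).
$$

Each $U_i$ and $V_i$ has fixed duration $2L$, and can be crashed by up to $2L$ at unit cost. A middle task $n$ has duration $\ell+\delta_n$ and cannot be crashed. There is no fast tracking, and no general capacity is needed. Reservations are free, so reserving everything is optimal in every scenario. The penalty is $\Psi(T)=2J\ell\,(T-3L-\ell)^+$. Hence $W=8J^2\ell^2\le NJ\ell$.

Suppose $\|\delta\|_\infty\le\ell$. If the deadline $3L+\ell$ is missed by an amount $z$, crash every $U_i$ by a further $z$, or to its limit. This meets the deadline and costs no more than the penalty saved. The problem in each copy is therefore to minimize total crashing, subject to $w_U+w_V\ge L+\delta_n$ for each chain $U\to n\to V$. The upper bounds are redundant.

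By bipartite matching duality, the optimal value is the maximum weight of a matching in a cycle with $2\ell$ edges of weights $L+\delta_n$. Since $(\ell-1)(L+\ell)<\ell(L-\ell)$, one of the two perfect matchings is optimal. Let $v^k$ have alternating entries $\pm1$ on the middle tasks of copy $k$, and zeros elsewhere. Then

$$
h(\delta)=h(0)+\frac12\sum_{n\text{ middle}}\delta_n+\frac12\sum_{k=1}^{2J}|(v^k)^T\delta| . \tag{EC.4}
$$

Use the reference distribution of Lemma 5, whose factors have variance $1/2$. The assumed bound implies $\kappa\le\sqrt\ell/20$, so

$$
\mathbb E_0[h(\kappa\tilde\delta)]\le h(0)+\kappa J\sqrt\ell\le h(0)+J\ell/20 .
$$

We now use an extreme point argument of the kind in Beck and Fiala (1981). The set of $z\in[-1,1]^{2J}$ with $\xi_j^T\sum_kz_kv^k=0$ for all $j$ is a nonempty polytope. At an extreme point, at least $J$ coordinates equal $\pm1$. Apply Lemma 5 to $v=\frac1{10}\sum_kz_kv^k$. By (EC.4), some $\mathbb P\in\mathcal P$ has expected cost at least $h(0)+J\ell/10$. The gap is at least $J\ell/20>\varepsilon W$, so (4) fails for the identity function.

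Take $\tau=h(0)+3J\ell/40$. Since $u(v)\ge v$, no plan has a finite robust index. In the magnified independent model, the expected cost is below $\tau$. As $u$ is the identity near zero, every sufficiently large $\alpha$ is feasible there. This proves Theorem 2.

For Remark 2, take $v=\zeta\sum_kz_kv^k$, and round $\tilde sv$ independently and without bias to $\{-1,1\}^N$. The marginals are exactly uniform, so all individual constraints hold. Conditional on $\tilde s$, the rounding errors are independent, centered and bounded by $1+\zeta$. Since $\xi_j^Tv=0$, EC.1(d) shows that the joint constraints hold.

The expected cost is at least $h(0)+\zeta J\ell$. The magnified independent cost is at most $h(0)+\kappa J\sqrt{2\ell}$, where $\kappa\le\zeta\sqrt\ell/3$. The gap is therefore at least $\zeta J\ell/2>\varepsilon W$. Q.E.D.

### EC.11. Proof of Proposition 2 and Remark 1

Suppose a convex function $F$ has, at each point, a subgradient with at most $k$ nonzero entries. We claim that every centered, finitely supported $\tilde X$ with $\|\tilde X\|_\infty\le1$ satisfies

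$$
\mathbb EF(\tilde X)\le\mathbb E_0F\big(8\sqrt k\,\tilde\delta/\nu\big). \tag{EC.5}
$$

The argument fixes the distribution of the supporting affine function and couples it to new noise, an idea that goes back to Fernique (see van Handel 2025).

Let $\delta\mapsto\tilde c+\tilde v^T\delta$ support $F$ at $\tilde X$, with $\tilde v$ having at most $k$ nonzero entries. Let $(\tilde c',\tilde v')$ be an independent copy. Since $\tilde v'$ is independent of the centered vector $\tilde X$,

$$
\mathbb EF(\tilde X)=\mathbb E\tilde c+\mathbb E[(\tilde v-\tilde v')^T\tilde X]\le\mathbb E\tilde c+\sqrt{2k}\,\mathbb E\|\tilde v-\tilde v'\|_2 .
$$

Take $\tilde\delta$ independent of both affine functions. As $F$ dominates their maximum, (EC.1) gives

$$
\mathbb E_0F(\kappa\tilde\delta)\ge\mathbb E\tilde c+\tfrac12\mathbb E\big|\tilde c-\tilde c'+\kappa(\tilde v-\tilde v')^T\tilde\delta\big|\ge\mathbb E\tilde c+\frac{\kappa\nu}{4\sqrt2}\,\mathbb E\|\tilde v-\tilde v'\|_2 .
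$$

Choosing $\kappa=8\sqrt k/\nu$ proves (EC.5).

Without crashing and fast tracking, $\varphi(h(\delta))$ is a nondecreasing convex function of the longest path length. It has a subgradient supported on one path, so (EC.5) with $k=\varrho$ proves Proposition 2.

For Remark 1, let $F(\delta,\delta')$ denote $\varphi$ of the cost, where $\delta'$ contains the common factors. Convexity gives $F(\delta,\delta')\le\frac12F(2\delta,0)+\frac12F(0,2\delta')$. Apply Theorem 1 with scales $2\sigma$ to the first term; this preserves $D$ and doubles $W$. Apply (EC.5) with $k=K_0$ to the second term.

Let $\kappa'=2\max\{\kappa,8\sqrt{K_0}/\nu\}$. By monotonicity in the magnification and Jensen's inequality, each resulting reference expectation is at most $\mathbb E_0F(\kappa'\tilde\delta,\kappa'\tilde\delta')$. The additive error is $\frac12\cdot2\varepsilon W=\varepsilon W$. Q.E.D.

### EC.12. Proof of Theorem 3

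Use $n=\lfloor N/2\rfloor$ stages in series, and one isolated task of duration zero if $N$ is odd. Stage $k$ has two parallel tasks. The first has fixed duration $2N$ and cannot be crashed. The second has duration $3N+\delta_k$, and reserving its customized capacity permits up to $2N$ units of free crashing. There is no fast tracking, no general capacity is needed, and $\Psi(T)=T$. Thus $W=n$.

If $S$ is the set of stages without a reservation, then

$$
h(\delta)=h(0)+\sum_{k\in S}\delta_k\qquad\text{for }\|\delta\|_\infty\le N.
$$

Use the reference distribution of Lemma 5, and normalize the nonzero joint directions to unit length. By Hoeffding's inequality and a union bound, some sign vector $s$ on the $n$ uncertain tasks satisfies $|\xi_j^Ts|\le\sqrt{2\ln4J}$ for all $j$. Replacing $s$ by $-s$ if necessary, the set $S=\{k:s_k=1\}$ has $|S|\ge n/2\ge N/6$.

Let $c=1/(21\sqrt{\ln4J})$ and $v=cs$. Since the factors are symmetric, Jensen's and Khintchine's inequalities give $\mathbb E_0|\xi_j^T\tilde\delta|\ge3/(5\sqrt2)$. As $\sqrt2/21<1/(10\sqrt2)$, Lemma 5 applies to $v$.

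Choose the plan that reserves capacity exactly outside $S$, and let $\varphi(z)=(z-h(0))^+$. By Lemma 5, the left side of (4) is at least $c|S|/2$. The assumed bound on $\kappa$ implies $\kappa\le c\sqrt{|S|/2}$, so

$$
\mathbb E_0[\varphi(h(\kappa\tilde\delta))]\le\frac\kappa2\sqrt{\frac{|S|}2}\le\frac{c|S|}4 .
$$

The gap is at least $c|S|/4\ge cW/8>\varepsilon W$. Hence (4) fails. Q.E.D.
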